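# Sublinear-query relative-error estimation of the Gaussian volume of convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the relative-error model, an algorithm has membership queries to a rare set $K\subseteq\mathbb R^n$ and samples from the standard Gaussian conditioned on $K$. Two of the halfspace testers of Chen, De, Huang, Nadimpalli, Servedio and Yang also require an accurate estimate of the Gaussian volume of $K$. We ask whether such an estimate can itself be computed with a sublinear number of oracle calls.

We show that it can for every closed convex set that is not too rare. If $K$ is promised to have volume at least $e^{-L}$, then one sample and $\sqrt n\cdot\varepsilon^{-2}\cdot\mathrm{poly}(L,\log(n/\varepsilon))$ membership queries give a $(1\pm\varepsilon)$-approximation of its volume. No roundness, smoothness or symmetry is assumed. The same dependence on $n$ holds for generating further samples, and for integrating $e^{-V}$ when $V\ge0$ is convex and Lipschitz. Our main tool is a random walk on low-dimensional sections of $K$, which we analyze using hypercontractivity and Gaussian isoperimetry.

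## 1 Introduction

Relative-error property testing concerns sets that are too rare to be found by random queries. Write $\gamma$ for the standard Gaussian measure on $\mathbb R^n$, write $\mathrm{Vol}(K)=\gamma(K)$, and let $\gamma_K$ be $\gamma$ conditioned on $K$. An algorithm may call two oracles. The oracle $\mathrm{MQ}(K)$ reports whether a given point lies in $K$, and $\mathrm{SAMP}(K)$ returns a draw from $\gamma_K$. Errors are measured at the scale of $p=\mathrm{Vol}(K)$.

Chen, De, Huang, Nadimpalli, Servedio and Yang [CDH+26] gave three testers for halfspaces in this model. Each has complexity sublinear in $n$ and polynomial in $\log(1/p)$, or in a given upper bound on it. The first two are handed an estimate of $p$. The third computes one from the length of the mean of $\gamma_K$. That estimator is tailored to halfspaces: every origin-symmetric set has mean zero, whatever its volume. This suggests the question studied here.

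> Can the volume of an arbitrary convex set be estimated to relative error at a cost that is sublinear in $n$ and polynomial in $\log(1/p)$?

**Earlier work on volume.** Plain Monte Carlo takes $O(1/(p\varepsilon^2))$ queries. Following Dyer, Frieze and Kannan [DFK91], random walks give bounds polynomial in $n$. For Gaussian volume, Cousins and Vempala [CV14, CV18] use $\tilde O(n^3/\varepsilon^2)$ queries when $K$ contains the unit ball. Recent membership-oracle samplers for general convex bodies have bounds at least quadratic in $n$, even from a warm start [KVZ24, LPST26]. For Lebesgue volume, $\tilde\Omega(n^2)$ queries are necessary in the worst case [RV08].

**Earlier work on perturbations of the Gaussian.** Dimension-free mixing bounds are known for measures proportional to $e^{-V}\gamma$ when $V$ is regular enough [HSV14, ALPW24]. They depend at least polynomially on Lipschitz or smoothness parameters of $V$. A lower bound on $\mathrm{Vol}(K)$ gives no comparable control, since $K$ may be a slab of width $p$.

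### 1.1 Our contributions: Sublinear volume estimation and sampling

**Our results.** We answer the question affirmatively. Informally, we give three algorithms, each using about $\sqrt n$ queries.

1. The first estimates the volume of a convex set from a single positive sample.
2. The second turns a single positive sample into fresh ones.
3. The third does both jobs for log-concave weights, using only function values.

Throughout, $L\ge1$ is given to the algorithm, $\varepsilon,\delta\in(0,1/2]$, and each $\mathrm{poly}$ is a fixed polynomial.

**Theorem 1 (Volume estimation).** *Let $K\subseteq\mathbb R^n$ be closed and convex with $\mathrm{Vol}(K)\ge e^{-L}$. There is an algorithm that makes one call to $\mathrm{SAMP}(K)$ and*
$$\frac{\sqrt n}{\varepsilon^2}\cdot\mathrm{poly}\big(L,\log(n/\varepsilon)\big)$$
*calls to $\mathrm{MQ}(K)$, and with probability at least $0.9$ outputs a number in $(1\pm\varepsilon)\mathrm{Vol}(K)$.*

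**Theorem 2 (One sample yields many).** *For $K$ as in Theorem 1, there is an algorithm that takes one draw $x_0\sim\gamma_K$, makes $\sqrt n\cdot\mathrm{poly}(L,\log(n/\delta))$ calls to $\mathrm{MQ}(K)$, and outputs a point. With probability at least $1-\delta$ over $x_0$, the law of the output given $x_0$ is within total variation distance $\delta$ of $\gamma_K$.*

**Theorem 3 (Log-concave integration).** *Let $V:\mathbb R^n\to[0,\infty)$ be convex and $\beta$-Lipschitz for a given $\beta\ge1$, and suppose $\int e^{-V}d\gamma\ge e^{-L}$. This integral can be estimated within a factor $1\pm\varepsilon$, with probability at least $0.9$, from $\sqrt n\,\varepsilon^{-2}\,\mathrm{poly}(L,\log(n\beta/\varepsilon))$ evaluations of $V$. The probability measure proportional to $e^{-V}\gamma$ can be sampled within total variation distance $\delta$ from $\sqrt n\,\mathrm{poly}(L,\log(n\beta/\delta))$ evaluations.*

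For constant $\varepsilon$, Theorem 1 uses $\tilde O(\sqrt n)$ queries when $L=\mathrm{polylog}(n)$. It remains sublinear up to $L=n^c$ for an absolute constant $c>0$. To our knowledge, these are the first bounds for general convex sets that are sublinear in $n$ and polynomial in $L$.

**Remark 4.** The sample serves only to locate a ball inside $K$. If a ball $B(x_0,r)\subseteq K$ with $r\le1$ is given instead, Theorems 1 and 2 hold with no samples, with $\log((n+|x_0|^2)/r)$ as a further argument of the polynomials.

Appendix A shows that Theorem 1 fails if convexity or either oracle is simply dropped. We do not prove that $\sqrt n$ is optimal. We also have not optimized the polynomial in $L$, and we do not improve on [CV18] when $L$ is comparable to $n$.

## 2 Technical overview

### 2.1 A walk on flat sections: Overview of the mixing bound

A natural walk on $K$ adds Gaussian noise of scale $\sigma$ to the current point, and then resamples from $\gamma_K$ given the noisy point. This is the proximal sampler [LST21, KVZ24], and it mixes in about $\sigma^{-2}$ steps. The difficulty is the resampling. Rejection sampling is efficient only if $\sigma$ is small compared with the thickness of $K$, which can be $e^{-L}$. The usual remedy is to round $K$ first, but known rounding methods cost far more than $n$ queries.

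We resample instead inside a random disc of dimension $k\approx L^2$ and radius about $\sigma\sqrt n$. Its intersection with $K$ is a convex body of low dimension. Classical algorithms sample such a body at a cost polynomial in $k$ and in the logarithm of its inverse thickness. Two facts make the disc an adequate substitute for the whole space.

- **The disc fits in the Gaussian shell.** Gaussian mass concentrates near the sphere of radius $\sqrt n$, in a shell of constant width. A flat disc of radius $\sigma\sqrt n$ with its rim on that sphere dips inside by about $\sigma^2\sqrt n$. We can therefore take $\sigma^{-2}\approx\sqrt n$ and correct the remaining bias with a Metropolis filter.
- **The disc sees all sets that are not too rare.** A fixed set of measure $e^{-M}$ occupies about the right fraction of a random section of dimension $CM^2$. Applied to both sides of a cut, this shows that the walk crosses the cut about as often as the proximal sampler does.

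The second fact is a Gaussian relative of the subspace sampling theorem of Klartag and Regev [KR11], and the use of hypercontractivity to prove it follows them. Resampling on random flats is also a known generalization of hit-and-run [AD07]. On a uniformly oriented flat, however, the Gaussian density limits a move to length about $\sqrt k$. Our flats are correlated with the current point, and permit moves of length about $n^{1/4}$.

### 2.2 Cooling one coordinate: Overview of Theorems 1 and 2

The walk needs a warm start, and we can afford only a few annealing phases. We stack the dilates of $K$ into a convex set in $\mathbb R^{n+1}$ and rescale only the new coordinate. This combines the pencil construction of [LV06b] with the Gaussian cooling of [CV18]. The volume is then recovered by path sampling [GM98].

### 2.3 Log-concave weights: Overview of Theorem 3

Far from the origin, a Gaussian tail is nearly exponential. A rescaled epigraph of $V$, placed far out in a new coordinate, therefore has nearly the desired marginal.

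## 3 Preliminaries

We work with exact real arithmetic and count oracle calls. The letters $c,C$ denote positive absolute constants, and $B^k$ is the unit ball of $\mathbb R^k$. We write $\varphi_n$ for the density of $\gamma$, put $\varphi=\varphi_1$, and let $\Phi$ be the standard Gaussian distribution function. We use five standard results.

**Fact 5 (Gaussian shell [LM00]).** For $x\sim\gamma$ and $M>0$, we have $\Pr\big[\,\big||x|^2-n\big|>2\sqrt{nM}+2M\big]\le2e^{-M}$.

**Fact 6 (Two-function hypercontractivity; see [OD14]).** If $X,Y$ are $\rho$-correlated standard Gaussian vectors and $f,g\ge0$, then $\mathbb E[f(X)g(Y)]\le\|f\|_{1+|\rho|}\|g\|_{1+|\rho|}$.

**Fact 7 (Isoperimetry [BL96, CV14]).** If $K$ is convex and $A,B$ are at distance at least $d$, then $\gamma_K(K\setminus(A\cup B))\ge c\,d\,\gamma_K(A)\gamma_K(B)$.

For a Markov chain with stationary law $\mu$, let $Q(S,S')$ be the probability that a stationary step starts in $S$ and ends in $S'$.

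**Fact 8 (Mixing from $s$-conductance [LS93]).** Consider a lazy reversible chain with atom-free stationary law $\mu$. Let $0<s<1/2$ and $0<\phi\le 1$, and suppose $Q(S,S^c)\ge\phi\,(\mu(S)-s)$ whenever $s<\mu(S)\le1/2$. After $T$ steps from a law $\nu$, the total variation distance to $\mu$ is at most
$$H+\frac Hs\Big(1-\frac{\phi^2}2\Big)^T,\qquad\text{where }H=\sup_{\mu(A)\le s}|\nu(A)-\mu(A)|.$$

**Fact 9 (Sampling a convex body [DFK91, GLS88, LV06a]).** Suppose we are given a membership oracle for a convex body $\Sigma\subseteq B^k$, and a ball of radius $r$ inside $\Sigma$. Then the uniform law on $\Sigma$ can be sampled within total variation distance $\delta$ using $\mathrm{poly}(k,\log(1/r),\log(1/\delta))$ queries.

This form of Fact 9 follows by rounding $\Sigma$ with the ellipsoid method and then running hit-and-run. We also need to know that a typical point of $K$ is not extremely close to the boundary.

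**Lemma 10.** *If $K$ is convex with $\mathrm{Vol}(K)\ge e^{-L}$ and $x\sim\gamma_K$, then $\Pr[B(x,r)\not\subseteq K]\le n^{3/2}e^Lr$ and $\mathbb E|x|^2\le ne^L$.*

*Proof.* If the $2n$ points $x\pm r\sqrt n\,e_i$ lie in $K$, then so does $B(x,r)$. Every line meets $K$ in an interval. Hence, for each $i$ and each sign, the set of $x\in K$ with $x\pm r\sqrt n\,e_i\notin K$ has Gaussian measure at most $r\sqrt{n/(2\pi)}$. Both claims now follow from $\gamma_K\le e^L\gamma$. ∎

## 4 Mixing from a warm start via random sections

Call a probability measure $\nu$ *warm for $K$* if $\|d\nu/d\gamma_K\|_{L^2(\gamma_K)}\le2$. This section proves our main technical result.

**Proposition 11.** *Let $K\subseteq\mathbb R^n$ be closed and convex with $\mathrm{Vol}(K)\ge e^{-L}$. There is a randomized procedure* Mix *that takes a point and makes at most $\sqrt n\cdot\mathrm{poly}(L,\log(n/\delta))$ calls to $\mathrm{MQ}(K)$. If the law of its input is warm for $K$, then the law of its output is within total variation distance $\delta$ of $\gamma_K$.*

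Throughout the section, $p=\mathrm{Vol}(K)$ and $\mu=\gamma_K$.

### 4.1 Structural ingredients

Let $G$ be an $n\times k$ matrix of independent standard Gaussians, and let $a$ be an independent uniform point of $B^k$.

**Lemma 12 (Random sections of rare sets).** *There is an absolute constant $C_0$ with the following property. Let $M\ge1$ and $k\ge C_0M^2$. For a measurable $A\subseteq\mathbb R^n$, put $F(G)=\Pr_a[Ga\in A]$ and $u=\mathbb EF$. If $u\ge e^{-M}$, then*
$$\Pr_G\big[u/2\le F(G)\le3u/2\big]\ge0.9.$$

*Proof.* Let $a'$ be an independent copy of $a$, and let $\rho$ be the cosine of the angle between $a$ and $a'$. The variables $|a|,|a'|,\rho$ are independent. Given $a$ and $a'$, the vectors $Ga/|a|$ and $Ga'/|a'|$ are $\rho$-correlated standard Gaussians. Put $u(t)=\gamma(A/t)$, so that $\mathbb Eu(|a|)=u$. Fact 6 gives
$$\Pr_G[Ga\in A,\ Ga'\in A]\le\big(u(|a|)\,u(|a'|)\big)^{1/(1+|\rho|)}.$$
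Average over the two radii using Jensen's inequality, and then over $\rho$:
$$\mathbb EF^2\le\mathbb E\,u^{2/(1+|\rho|)}\le u^2\,\mathbb Ee^{2M|\rho|}.$$

The variable $\rho$ is distributed as one coordinate of a random unit vector in $\mathbb R^k$. Thus $\mathbb E\rho^2=1/k$ and $\mathbb Ee^{\lambda\rho}\le e^{\lambda^2/(2k)}$. By $e^t-1\le te^t$ and Cauchy–Schwarz,
$$\mathbb Ee^{2M|\rho|}-1\le\frac{2M}{\sqrt k}\big(2e^{8M^2/k}\big)^{1/2}\le\frac1{40}$$
when $C_0$ is large. Chebyshev's inequality finishes the proof. ∎

The next lemma is the usual conductance argument, in a convenient form.

**Lemma 13.** *Let $0<\sigma\le1$, and let $\psi:\mathbb R^n\to[0,1]$ be $(1/\sigma)$-Lipschitz. If $\mu(S)\le1/2$, then $\mathbb E_\mu|\mathbf 1_S-\psi|\ge c\,\sigma\mu(S)$.*

*Proof.* Call the left side $\eta$. We may assume $\eta<\mu(S)/6$. The sets $A=\{\psi\ge2/3\}$ and $B=\{\psi\le1/3\}$ are at distance at least $\sigma/3$. Markov's inequality gives
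$$\mu(A)\ge\mu(S)-3\eta\ge\mu(S)/2,\qquad \mu(B)\ge1/2-3\eta\ge1/4.$$
It also shows that the complement of $A\cup B$ has measure at most $3\eta$. Now apply Fact 7. ∎

### 4.2 The walk

Fix $M\ge1$, to be chosen later, and set
$$k=\lceil C_0M^2\rceil,\qquad\sigma^2=\frac1{10M\sqrt n}.$$
In the *reference experiment*, we draw $a$ and $G$ as above, independently draw $y\sim N(0,(1-\sigma^2)I_n)$, and put $x=y+\sigma Ga$. Given $a$, the point $x$ has law $N(0,v_aI_n)$, where
$$v_a=1-\sigma^2+\sigma^2|a|^2.$$
The density of this law with respect to $\gamma$ is
$$w_a(x)=v_a^{-n/2}\exp\Big(-\frac{|x|^2}2\Big(\frac1{v_a}-1\Big)\Big).$$

> **Algorithm 1: One step of Section-Walk from $x$.**
>
> With probability $1/2$, stay at $x$. Otherwise:
>
> 1. Draw $a$ uniformly from $B^k$.
> 2. Draw $(y,G)$ from its reference law conditioned on $y+\sigma Ga=x$.
> 3. Draw $a'$ uniformly from $\Sigma=\{a'\in B^k:y+\sigma Ga'\in K\}$, and put $x'=y+\sigma Ga'$.
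> 4. Move to $x'$ with probability $\min\{1,w_a(x)/w_{a'}(x')\}$. Otherwise stay at $x$.

Step 2 is Gaussian conditioning. Explicitly, draw $(y^\circ,G^\circ)$ from the reference law, let $\xi=(x-y^\circ-\sigma G^\circ a)/v_a$, and put
$$y=y^\circ+(1-\sigma^2)\xi,\qquad G=G^\circ+\sigma\xi a^\top.$$
Only Step 3 uses queries. The set $\Sigma$ is a convex body whenever $x$ is interior to $K$, which holds $\mu$-almost surely. We first analyze the ideal walk, in which Step 3 is exact.

**Lemma 14.** *The ideal walk is reversible with respect to $\mu$.*

*Proof.* Let $x\sim\mu$. After Step 2, the triple $(a,y,G)$ has density $\mathbf 1_K(x)/(p\,w_a(x))$ with respect to its reference law. Let $W(y,G)$ be the fraction of $B^k$ occupied by $\Sigma$. For $S_1,S_2\subseteq K$, the probability of an accepted move from $S_1$ to $S_2$ is therefore
$$\frac1{2p}\,\mathbb E\left[\frac{\mathbf 1_{S_1}(x)\,\mathbf 1_{S_2}(x')}{W(y,G)}\min\Big\{\frac1{w_a(x)},\frac1{w_{a'}(x')}\Big\}\right].\tag{1}$$
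Here $y,G,a,a'$ are independent, $a$ and $a'$ are uniform on $B^k$, and $0/0=0$. The expression is symmetric in $S_1$ and $S_2$. All other outcomes leave the point fixed. ∎

### 4.3 The main technical lemma

Define the shell $\Omega=\{x:\big||x|^2-n\big|\le5M\sqrt n\}$. Since $n\sigma^2\le\sqrt n/10$, Fact 5 gives
$$N(0,vI_n)(\Omega^c)\le2e^{-M}\qquad\text{for all }v\in[1-\sigma^2,1].\tag{2}$$
Next let $\lambda=1/v_a-1\in[0,2\sigma^2]$. Then
$$\log w_a(x)=\frac n2\big(\log(1+\lambda)-\lambda\big)-\frac\lambda2\big(|x|^2-n\big).$$
On $\Omega$, this is at most $n\sigma^4+5\sigma^2M\sqrt n\le0.51$ in absolute value. Hence
$$1/2\le w_a(x)\le2\qquad\text{for all }x\in\Omega,\ a\in B^k.\tag{3}$$

**Lemma 15 (Conductance).** *There is an absolute constant $c_1\in(0,1]$ such that, for every measurable partition $K=S_1\cup S_2$ with $\mu(S_1)\le1/2$,*
$$Q(S_1,S_2)\ge c_1\sigma\,\mu(S_1)-\frac{e^{-M}}p.$$

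*Proof.* Put $A_1=S_1\cap\Omega$, $A_2=S_2\cap\Omega$ and $A_0=K\setminus\Omega$. In the reference experiment, define
$$F_i(y,G)=\Pr_a[y+\sigma Ga\in A_i],\qquad u_i(y)=\mathbb E_GF_i(y,G),\qquad\bar u=\min\{u_1,u_2\}.$$
By (1) and (3),
$$Q(S_1,S_2)\ge\frac1{4p}\,\mathbb E\,\frac{F_1F_2}{F_0+F_1+F_2}.\tag{4}$$

**Removing the section.** Fix $y$, and first suppose that $\bar u\ge\max\{u_0,e^{-M}\}$. Apply Lemma 12 to $(A_1-y)/\sigma$ and $(A_2-y)/\sigma$, and apply Markov's inequality to $F_0$. With probability at least $0.3$ over $G$, we have $F_0\le2\bar u$ and $u_i/2\le F_i\le3u_i/2$ for $i=1,2$. On this event,
$$\frac{F_1F_2}{F_0+F_1+F_2}\ge\frac{u_1u_2/4}{5\max\{u_1,u_2\}}=\frac{\bar u}{20}.$$
Consequently
$$\mathbb E_G\frac{F_1F_2}{F_0+F_1+F_2}\ge\frac{\bar u-u_0-e^{-M}}{100}.$$
This also holds for all other $y$, since its right side is then negative. By (2), $\mathbb Eu_0\le2e^{-M}$. So (4) yields
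$$Q(S_1,S_2)\ge\frac{\mathbb E\bar u-3e^{-M}}{400p}.\tag{5}$$

**Applying isoperimetry.** Let $Y=\{y:u_1(y)>u_2(y)\}$. In the reference experiment,
$$\mathbb E\bar u=\Pr[x\in A_1,\ y\notin Y]+\Pr[x\in A_2,\ y\in Y].\tag{6}$$
Condition on a value of $a$ with $|a|\ge1/2$. Such values have total probability at least $1/2$. Given $x$ and $a$, the vector $y$ has law $N(\alpha x,\alpha\sigma^2|a|^2I_n)$, where $\alpha=(1-\sigma^2)/v_a\le1$.

Two Gaussians with covariance $\tau^2I_n$ and means at distance $d$ are within total variation distance $d/(\sqrt{2\pi}\,\tau)$. Thus $\psi(x)=\Pr[y\in Y\mid x,a]$ has Lipschitz constant at most $\sqrt\alpha/(\sqrt{2\pi}\,\sigma|a|)\le1/\sigma$. By (2), (3) and Lemma 13, the conditional value of the right side of (6) is
$$\int_{K\cap\Omega}|\mathbf 1_{S_1}-\psi|\,w_a\,d\gamma\ \ge\ \frac12\big(c\,p\,\sigma\mu(S_1)-2e^{-M}\big).$$
The other values of $a$ contribute a nonnegative amount. Hence $\mathbb E\bar u\ge c\,p\,\sigma\mu(S_1)/4-e^{-M}$. Substituting into (5) proves the lemma. ∎

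### 4.4 Proof of Proposition 11

**Mixing of the ideal walk.** Let $s=\delta^2/64$. Take $M=C(L+\log(n/\delta))$, with $C$ large enough that $e^{L-M}\le c_1\sigma s$. By Lemma 15, Fact 8 applies with $\phi=c_1\sigma$. For a warm start, Cauchy–Schwarz gives $H\le2\sqrt s=\delta/4$. The ideal walk is therefore within distance $\delta/2$ of $\mu$ after
$$T=O\big(\sigma^{-2}\log(1/\delta)\big)=O\big(M\sqrt n\log(1/\delta)\big)$$
steps.

**Implementing Step 3.** Set
$$\delta'=\Big(\frac\delta{10T}\Big)^2,\qquad r=\frac{\delta'}{n^{3/2}e^L},\qquad R^2=\frac{2nke^L}{\delta'}.$$
Call a step *good* if $B(x,r)\subseteq K$ and $\|G\|_F\le R$.

Given $x$ and $a$, the matrix $G$ has mean $\sigma xa^\top/v_a$, and its entries have variance at most $1$. In a stationary step, Lemma 10 therefore gives $\mathbb E\|G\|_F^2\le nk+ne^L$. By Lemma 10 and Markov's inequality, a stationary step is good except with probability $2\delta'$.

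A Markov kernel preserving $\mu$ does not increase the $L^2(\mu)$ norm of a density. So, from a warm start, each ideal step is good except with probability $2\sqrt{2\delta'}$.

Let $r'=r/(2R)$. The ball of radius $r'$ centered at $(1-r')a$ lies in $B^k$, and all its points are within $2r'$ of $a$. In a good step, the map $a'\mapsto y+\sigma Ga'$ sends this ball into $B(x,r)$. The ball therefore lies in $\Sigma$.

The procedure Mix runs $T$ steps of the walk. It implements Step 3 by Fact 9, using this ball and accuracy $\delta'$. If a call would exceed its query bound, Mix stops the call and stays put. The real and ideal walks can be coupled to agree except with probability
$$T\big(2\sqrt{2\delta'}+\delta'\big)\le\delta/2.$$

**Complexity analysis.** Each of $k$, $\log(1/r')$ and $\log(1/\delta')$ is polynomial in $L$ and $\log(n/\delta)$. One query to $\Sigma$ is one query to $K$. Multiplying the cost of Fact 9 by $T$ gives the stated bound. ∎

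## 5 Volume estimation and sampling: Proof of Theorems 1 and 2

For now, assume that we know a ball $B(x_0,r)\subseteq K$ with $r\le1$. Put $D=n+|x_0|^2$ and $p=\mathrm{Vol}(K)$.

### 5.1 Structural ingredients

For $b>0$, define
$$K_b=\big\{(x,z)\in\mathbb R^{n+1}:\ z\ge0,\ \ x-x_0\in(1+z/b)(K-x_0)\big\}.$$
Write $Z(b)=\mathrm{Vol}(K_b)$ and $\mu_b=\gamma_{K_b}$.

Each $K_b$ is closed and convex, and membership in it costs at most one query to $K$. These sets shrink as $b$ grows, and all contain $K\times[0,\infty)$. Thus $p/2\le Z(b)\le1/2$. In particular,
$$\mathbb E_{\mu_b}e^{z^2/4}\le\frac{\sqrt2}{Z(b)}\le3e^L,\qquad\text{and hence}\qquad\mathbb E_{\mu_b}z^4\le CL^2.\tag{7}$$
Set
$$b_0=\frac{\varepsilon r}{100\sqrt D},\qquad b_1=\frac{40D}\varepsilon,\qquad\Lambda=\log\frac{b_1}{b_0}=O\Big(\log\frac D{\varepsilon r}\Big).$$

**Lemma 16 (Endpoints).** *We have $e^{-\varepsilon/20}\le2Z(b_0)\le1$ and $p\le2Z(b_1)\le e^{\varepsilon/20}p$.*

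*Proof.* The set $K_b$ contains every $(x,z)$ with $z\ge b|x-x_0|/r$. Since $\mathbb E_\gamma|x-x_0|\le\sqrt D$, we get $Z(b)\ge1/2-b\sqrt D/r$. This gives the first claim.

For the second, let $\eta\ge0$. Then
$$|x+\eta(x-x_0)|^2\ge|x|^2+2\eta\,x\cdot(x-x_0)\ge|x|^2-\eta|x_0|^2/2.$$
Changing variables gives
$$\mathrm{Vol}\big(x_0+(1+\eta)(K-x_0)\big)=(1+\eta)^n\int_K\varphi_n\big(x+\eta(x-x_0)\big)\,dx\le e^{\eta D}p.$$
With $\lambda=D/b_1=\varepsilon/40$, it follows that
$$Z(b_1)\le p\int_0^\infty e^{\lambda z}\varphi(z)\,dz=p\,e^{\lambda^2/2}\Phi(\lambda)\le\frac p2e^{2\lambda}.\qquad∎$$

**Lemma 17 (Volume as an expectation).** *Let $t$ be uniform on $[\log b_0,\log b_1]$, and let $(x,z)\sim\mu_{e^t}$. Then*
$$\mathbb E\big[\Lambda(1-z^2)\big]=\log\frac{Z(b_1)}{Z(b_0)}.$$

*Proof.* Substituting $z=b\zeta$ gives $Z(b)=\int_{K_1}\varphi_n(x)\,b\,\varphi(b\zeta)\,dx\,d\zeta$. Differentiating under the integral gives $\frac d{dt}\log Z(e^t)=\mathbb E_{\mu_{e^t}}[1-z^2]$. Now integrate over $t$. ∎

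### 5.2 Algorithmic ingredients

**Lemma 18 (Cooling).** *For any $b\in[b_0,b_1]$, one can sample within total variation distance $\delta$ of $\mu_b$ using $\sqrt n\cdot\mathrm{poly}(L,\Lambda,\log(n/\delta))$ queries.*

*Proof.* Let $h'=e^\Delta h$, where $h>0$ and $0\le\Delta\le1/(20L)$. The *stretch* $(x,z)\mapsto(x,e^\Delta z)$ maps $K_h$ onto $K_{h'}$. The image of $\mu_h$ has density
$$\frac{Z(h')}{Z(h)}\,e^{-\Delta}\exp\Big(\frac{z^2}2\big(1-e^{-2\Delta}\big)\Big)\le e^{\Delta z^2}$$
with respect to $\mu_{h'}$. By (7) and Jensen's inequality,
$$\mathbb E_{\mu_{h'}}e^{2\Delta z^2}\le(3e^L)^{8\Delta}\le4.$$
The image is therefore warm for $K_{h'}$.

Since $Z(b_0)\ge1/4$, rejection sampling produces a draw from $\mu_{b_0}$ in $O(\log(1/\delta))$ queries, except with probability $\delta/2$. Divide $[\log b_0,\log b]$ into $J=\lceil20L\Lambda\rceil$ equal pieces. For each piece, stretch the current point and run Mix on the next set with accuracy $\delta/(2J)$. Proposition 11 applies in dimension $n+1$, with $L+1$ in place of $L$. Markov kernels do not increase total variation distance, so the errors sum to at most $\delta$. ∎

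> **Algorithm 2: Estimate-Volume, given $B(x_0,r)\subseteq K$.**
>
> 1. Set $N=\lceil C\Lambda^2L^2/\varepsilon^2\rceil$.
> 2. Independently for $j=1,\dots,N$, draw $t_j$ uniformly from $[\log b_0,\log b_1]$. Then draw $(x_j,z_j)$ from $\mu_{e^{t_j}}$ using Lemma 18, with accuracy $1/(100N)$.
> 3. Output $\hat p=\exp\big(\frac\Lambda N\sum_j(1-z_j^2)\big)$.

### 5.3 Proof of Theorems 1 and 2

**Volume, given a ball.** Except with probability $0.01$, the draws in Algorithm 2 can be coupled with exact independent draws. For exact draws, Lemma 17 and (7) show that $\log\hat p$ has mean $\log(Z(b_1)/Z(b_0))$ and variance $O(\Lambda^2L^2/N)$.

By Lemma 16, this mean is within $\varepsilon/10$ of $\log p$. For large $C$, Chebyshev's inequality then gives $|\log\hat p-\log p|\le\varepsilon/5$ with overall probability at least $0.98$. The number of queries is $\sqrt n\,\varepsilon^{-2}\,\mathrm{poly}(L,\Lambda,\log(n/\varepsilon))$.

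**Sampling, given a ball.** Take $\varepsilon=1/2$ in the definitions above. If $(x,z)\sim\mu_{b_1}$, then $x\in K$ with probability $p/(2Z(b_1))\ge1/2$. Conditioned on this event, $x$ has law exactly $\gamma_K$, because $K\times[0,\infty)\subseteq K_{b_1}$.

Make $m=\lceil\log_2(2/\delta)\rceil$ independent calls to Lemma 18, each with accuracy $\delta/(2m)$. Output the first $x$ that lies in $K$, or $x_0$ if there is none. The output is within distance $\delta$ of $\gamma_K$. Together with the volume estimate, this proves Remark 4.

**Finding the ball.** Let $x_0\sim\gamma_K$, and put $r=\delta e^{-L}/(2n^{3/2})$. By Lemma 10, with probability at least $1-\delta$ we have both $B(x_0,r)\subseteq K$ and $|x_0|^2\le2ne^L/\delta$. If the latter condition fails, the algorithm halts with an arbitrary output. Otherwise
$$\Lambda=O\Big(L+\log\frac n{\varepsilon\delta}\Big).$$
This proves Theorem 2. Taking $\delta=0.01$ proves Theorem 1. ∎

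## 6 Log-concave integration: Proof of Theorem 3

Write $I=\int e^{-V}d\gamma$. For the integration claim, take $\delta=\varepsilon$. Put $\theta=L+\log(100/\delta)$ and
$$K=\{(x,z)\in\mathbb R^{n+1}:z\ge\theta+V(x)/\theta\}.$$
This set is closed and convex, and one membership query costs one evaluation of $V$. The truncated integral $I_\theta=\int_{\{V\le\theta\}}e^{-V}d\gamma$ satisfies
$$0\le I-I_\theta\le e^{-\theta}\le\delta I/100.\tag{8}$$

**Comparing weights.** The standard bounds $z\le\varphi(z)/\Phi(-z)\le z+1/z$ hold for $z>0$. Integrating them shows that
$$\omega(x):=\frac{e^{-V(x)}\,\Phi(-\theta)}{\Phi(-\theta-V(x)/\theta)}$$
is always at least $1$, and is at most $e^2$ when $V(x)\le\theta$. Hence
$$\mathrm{Vol}(K)\ge\frac{\Phi(-\theta)\,I}8\ge e^{-C\theta^2},\qquad\Pr_{\gamma_K}[V(x)>\theta]\le\frac{8e^{-\theta}}I\le\frac12.$$
Let $\tilde\omega=\omega\,\mathbf 1_{\{V\le\theta\}}$. Then $0\le\tilde\omega\le e^2$ and $\mathbb E_{\gamma_K}\tilde\omega\ge1/2$. Moreover,
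$$I_\theta=\frac{\mathrm{Vol}(K)}{\Phi(-\theta)}\,\mathbb E_{\gamma_K}\tilde\omega.\tag{9}$$

**Finding a ball.** The ball of radius $1/(1+\beta)$ centered at $(0,\theta+V(0)/\theta+1)$ lies in $K$. To bound its center, note that $\gamma(V\le L+1)\ge I-e^{-L-1}>e^{-L}/2$. By Markov's inequality, some $x$ with $|x|^2\le2ne^L$ has $V(x)\le L+1$. Therefore $V(0)\le L+1+\beta\sqrt{2ne^L}$.

The algorithms of Section 5 now apply with no samples. Their volume parameter is $C\theta^2$, and $\Lambda=O(L+\log(n\beta/\delta))$.

**Integration.** Estimate $\mathrm{Vol}(K)$ to relative error $\varepsilon/10$ by Algorithm 2. Estimate $\mathbb E_{\gamma_K}\tilde\omega$ to the same relative error, with probability at least $0.98$, from $O(1/\varepsilon^2)$ samples of accuracy $c\varepsilon^2$. Then apply (8) and (9).

**Sampling.** Draw $(x,z)$ from $\gamma_K$ and accept $x$ with probability $\tilde\omega(x)/e^2$. Each attempt succeeds with constant probability. An accepted point has law proportional to $e^{-V}\mathbf 1_{\{V\le\theta\}}\gamma$, which by (8) is within $\delta/100$ of the target. So $O(\log(1/\delta))$ attempts suffice, using draws of accuracy $c\delta/\log(1/\delta)$. ∎

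## Appendix A: Lower bounds without convexity or without one of the oracles

These simple observations explain the hypotheses of Theorem 1. In each, the task is to estimate the volume to relative error $0.1$ with probability at least $0.9$.

**No samples.** Fix a small $p$, and take $\lfloor1/(2p)\rfloor$ disjoint closed parallel slabs, each of volume $2p$. We may assume that $1/(2p)$ is not an integer, so that such slabs exist. Choose one at random. Let $K$ be either that slab or a subslab of volume $p$. Until a query lands in the chosen slab, every answer is "no" in both cases. So $\Omega(1/p)$ queries are needed.

**No queries.** Distinguishing $\mathbb R^n$ from an origin-centered slab of volume $1/2$ in an unknown direction takes $\Omega(n)$ samples ([DNS23]; see also the appendix of [CDH+26]). Both sets are convex. So volume estimation from samples alone needs $\Omega(n)$ samples, even for $L=1$.

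**No convexity.** Let $1/p\ge4$ be an integer, and partition $\mathbb R^n$ into $N/p$ slabs of equal volume. Let $K$ be the union of a random collection of either $N$ or $2N$ of them. Fix an algorithm with any finite bound on its number of samples and with $q$ queries, and let $N\to\infty$.

Compare both cases with an experiment in which samples are independent draws from $\gamma$, and a query is answered "yes" exactly when its slab contains an earlier sample. A query to any other slab is in fact positive with probability at most $2p+o(1)$. Each case is therefore within total variation distance $2pq+o(1)$ of this experiment. So $q=\Omega(1/p)$, however many samples are allowed.
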